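# How Many Workers Does Doubly Active Learning Need? Crowd-Size Thresholds when a Worker's Mistakes Are Dependent

Claude

*Autonomous unpublished manuscript*

## Abstract

A doubly active learner fits a homogeneous linear classifier by choosing both the points to be labeled and the workers who label them. Existing guarantees treat a worker's successive mistakes as independent. In this paper workers remain independent of each other, and each is still right on every single question with probability $p$, but one worker's mistakes may be arbitrarily dependent across questions. The number $N$ of distinct workers then becomes a resource that labels cannot replace.

For Gaussian data in fixed dimension $d\ge3$, fixed $p\in(1/2,1)$ and Tsybakov parameter $\alpha$, the minimax excess error with $T$ labels has three phases. It is $T^{-o(1)}$ for $N\le c\ln\ln T$, it is $T^{-(1-\alpha)/(2\alpha)+o(1)}$ for $C\ln\ln T\le N=o(\ln T)$, and it is $T^{-1/(2\alpha)+o(1)}$ for $N\ge C\ln T$. For noiseless ground truth we locate the first threshold exactly: in every dimension $d\ge2$, error $\epsilon$ takes $(1+o(1))\ln\ln(1/\epsilon)/\ln\frac1{2-2p}$ workers. Uniformly over $\theta=2p-1\le1/2$, this number is $\Theta(\theta^{-2}+\theta^{-1}\ln\ln(1/\epsilon))$, while a learner that sees only the majority vote needs $\Omega(\theta^{-2}\ln\ln(1/\epsilon))$. All results are at confidence $0.9$ and treat unlabeled data as free.

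## Introduction

Active learning saves labels by asking many questions about a small region near the decision boundary. When a crowd supplies the labels, the learner may also choose whom to ask. Liu and Wang call the joint problem *doubly active learning*. For workers who flip the true label at random, they obtain excess error $\tilde O(T^{-1/(2\alpha)})$ from $T$ labels under the Tsybakov noise condition. Their protocol recruits a new pool at each of $\Theta(\ln T)$ stages.

With independent flips this turnover has no statistical role, since one worker already yields the same exponent. Independence is, however, a strong assumption about closely related questions. A worker who misunderstands one part of the input space will repeat her mistake there, and an active learner may spend most of its budget in that part.

We ask how far the guarantee extends when the flipping model is assumed only *one question at a time*. The answers to any single question keep their joint law. Only the dependence among one worker's answers to different questions is unrestricted. For Gaussian data, fixed $d\ge3$ and fixed accuracy $p\in(1/2,1)$, we prove the following.

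| Number of distinct workers | Minimax excess error |
|---|---|
| $N\le c\ln\ln T$ | $T^{-o(1)}$ |
| $C\ln\ln T\le N=o(\ln T)$ | $T^{-\frac1{2\alpha}+\frac12+o(1)}$ |
| $N\ge C\ln T$ | $T^{-\frac1{2\alpha}+o(1)}$ |

Thus a logarithmic workforce is necessary for the rate of Liu and Wang, whatever the rules for selecting data and workers.

When the ground truth is noiseless we obtain a sharper answer. For accuracies $p_1,\dots,p_N$ bounded away from $1/2$ and $1$, the smallest error $\epsilon^*$ attainable with any number of labels satisfies

$$\ln\ln\frac1{\epsilon^*}=\sum_{j=1}^N\ln\frac1{2(1-p_j)}+O(\ln N).\tag{1}$$

The algorithm needs only bounds on the $p_j$. A weak worker with advantage $\theta=2p-1$ contributes about $\theta$ to this sum, although she contributes only order $\theta^2$ to the exponent of a majority vote. To realize the larger contribution, we apply a Hilbert transform to her answers, which tests each candidate boundary at all scales at once. Three auxiliary proofs appear in the supplementary material.

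### Related works

**Active learning:** The exponent $1/(2\alpha)$ is the known optimum with access to true labels (Castro and Nowak 2008; Hanneke 2011; Balcan and Long 2013; Wang and Singh 2016). Our lower bound for the middle phase places a star set, in the sense of Hanneke and Yang (2015), inside a noisy region of the kind used by Castro and Nowak.

**Learning from crowds:** Karger *et al.* (2014), Heinecke and Reyzin (2019), and Liu and Wang use flips that are independent given the workers' accuracies. This is a special case of our model, so our lower bounds do not contradict their results. Closest to our model is that of Awasthi *et al.* (2017), where a worker is a function drawn from a population. Their learning guarantees assume that some workers are perfect, and concern labels per example and per worker. We assume no perfect workers and minimize the number of workers.

**Noisy search:** Multiplicative updates over boundary positions go back to Horstein (1963) and Burnashev and Zigangirov (1974). Gretta and Price (2023) give sharp bounds for independent answers. Boczkowski *et al.* (2016) study permanent but independently placed faults, and Xu (2026) allows correlated errors under a condition on their joint law. The standard method that applies in our model is majority voting with a union bound over the queries of a noiseless algorithm (see Nowak 2011). In fixed dimension it uses $O(\theta^{-2}\ln\ln(1/\epsilon))$ workers. We know of no earlier improvement on this count, and of no earlier lower bound in this model that grows with $1/\epsilon$.

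**Borrowed tools:** The analytic step in Lemma 2 is the classical proof that the conjugate of a bounded function is exponentially integrable (Zygmund 1959). Its use was suggested by the link between the Hilbert transform and triangular matrices (Kwapień and Pełczyński 1970). The hashing of digits in Theorem 1 is in the spirit of communication protocols for comparing integers (Nisan 1993).

## Problem formulation

Pairs $(X,Y)\in\mathbb R^d\times\{\pm1\}$, $d\ge2$, are i.i.d. with a known isotropic log-concave marginal $\mathcal P_X$. Our upper bounds hold for every such marginal, and our lower bounds use the standard Gaussian. Write $f_w(x)=\operatorname{sgn}(w\cdot x)$, with $\operatorname{sgn}(0)=1$, and $m(x)=\mathbb E[Y\mid X=x]$. The Bayes classifier is $f^*=f_{w^*}$ for a unit vector $w^*$. The excess error of any classifier $f$ is

$$\mathcal E(f)=\mathbb E\big[|m(X)|\,\mathbb 1(f(X)\ne f^*(X))\big].$$

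We use the following standard facts (see Balcan and Long 2013). The density of $\mathcal P_X$ is positive near the origin and at most $A_de^{-B_d\|x\|}$. Also, $\Pr[f_w(X)\ne f_{w'}(X)]$ is within absolute constant factors of the angle $\angle(w,w')$. In particular $\mathcal E(f_w)\le C\angle(w,w^*)$. Constants $c,C$ are absolute unless stated otherwise.

**Tsybakov noise condition** Let $\phi(x,w)$ be the signed angle between $x$ and the hyperplane $w^\perp$. For $\alpha\in(0,1)$ and $\beta=\alpha/(1-\alpha)$, the condition (TNC) used by Liu and Wang is

$$m(x)f^*(x)\ge2\mu|\phi(x,w^*)|^\beta.$$

It can hold only if $2\mu(\pi/2)^\beta\le1$, which we assume. *Noiseless* ground truth, $Y=f^*(X)$, then satisfies TNC.

### The data request procedure

The learner watches an unlimited stream of unlabeled points. It may discard a point, or request answers about it from any of $N$ workers. Each answer costs one unit of the budget $T$. Here $N$ counts all workers ever recruited, and all remain available throughout. Our lower bounds therefore also cover protocols that replace the pool between stages.

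### Worker error models

Worker $j$ has a jointly measurable random function $\xi_j:\mathbb R^d\to[-1,1]$, drawn once. The functions $\xi_1,\dots,\xi_N$ are independent of each other and of the data. Given these functions and the data, all answers are independent, and worker $j$ reports the label $Y$ of $x$ correctly with probability $(1+\xi_j(x))/2$. We assume only that

$$\mathbb E\,\xi_j(x)=\theta_j:=2p_j-1\in(0,1)\qquad\text{for every }x.\tag{2}$$

Independent flipping is the case $\xi_j\equiv\theta_j$. In general, on any fixed question the workers are still independently correct with probabilities $p_j$. By the Chernoff bound, the majority of $n$ workers with $\theta_j\ge\theta$ is wrong or tied with probability at most

$$(1-\theta^2)^{n/2}.\tag{3}$$

An *instance* consists of $w^*$, $m$ and the laws of the $\xi_j$. These laws are unknown and may be related to $w^*$, as when workers hold imperfect versions of the target concept. A learner *attains* $\epsilon$ if $\mathcal E(\hat f)\le\epsilon$ with probability at least $0.9$ on every instance under consideration. This probability includes the draw of the $\xi_j$. Our lower bounds allow the learner to know the $p_j$ and to output any classifier.

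## A meta-algorithm for workers with dependent mistakes

The algorithm has two components. The first reduces the problem to one dimension without using more workers. The second extracts information from one worker's answers in one dimension.

### `Slice`: reduction to one dimension

Fix $M\ge4$. A *slice* consists of independent $e,e'\sim\mathcal N(0,I_d)$ and the grid

$$u_s=e\cos(\pi s/M)+e'\sin(\pi s/M),\qquad s=0,\dots,M.$$

The *location* of $w$ is the pair $(\sigma,t)\in\{\pm1\}\times\{1,\dots,M\}$ with $\sigma w\cdot u_{t-1}<0<\sigma w\cdot u_t$. Almost surely $w^*$ has exactly one location. For this pair, $\sigma f^*(u_s)$ is $-1$ when $s<t$ and $+1$ when $s\ge t$. In particular $\sigma=f^*(u_M)$.

To *probe* $s$, we wait for a new stream point within angle $\rho=c_0/(M\sqrt d)$ of $u_s$. A slice is *regular* if $|\phi(u_s,w^*)|\ge2\rho$ for all $s$. On a regular slice, every probe $x$ of $s$ satisfies $f^*(x)=f^*(u_s)$ and $|\phi(x,w^*)|\ge\rho$.

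`Slice` draws $J=\lceil C_0d\rceil$ independent slices and runs a search routine on each, using the same workers. It returns a vector $\hat w$ whose locations agree with the largest number of results.

**Lemma 1.** *For suitable absolute constants $c_0,C_0$, suppose that on every regular slice the routine finds the location of $w^*$ with probability at least $0.99$. Then $\angle(\hat w,w^*)\le C/M$ with probability at least $0.9$.*

Probing can use a number of unlabeled points exponential in $d$, and we make no claim of computational efficiency.

### `Hilbert_Update`: using one worker at all scales

---

**Algorithm 1** (`Hilbert_Update`)

**Input:** a positive probability vector $\nu$ on $\{1,\dots,B\}$, answers $a\in[-1,1]^B$, and a step size $\eta\in(0,1)$.

1. Split $[0,1]$ into consecutive intervals $I_1,\dots,I_B$ with $|I_s|=\nu(s)$.
2. Let $F$ equal $a_s$ on $I_s$, $-1$ on $[-1,0)$, $+1$ on $(1,2]$, and $0$ elsewhere.
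3. Set
$$H(y)=\frac12\,\mathrm{p.v.}\!\int\frac{F(v)}{v-y}\,dv,\qquad S(s)=\frac1{\nu(s)}\int_{I_s}H(y)\,dy.$$

**Output:** $\nu'(s)=\nu(s)e^{\eta S(s)}/Z$, where $Z$ is the normalizing constant.

---

The next lemma shows that a worker reduces the log-loss of the true position by a constant *factor*, up to an additive term. It uses only the means of her answers.

**Lemma 2.** *Fix $\nu$, $t$ and $\theta\in(0,1]$. Let $a$ be any random vector in $[-1,1]^B$ with $\mathbb Ea_s\le-\theta$ for $s<t$ and $\mathbb Ea_s\ge\theta$ for $s>t$. Then*

$$\mathbb E\ln\frac1{\nu'(t)}\le(1-\eta\theta)\ln\frac1{\nu(t)}+\ln\frac8{1-\eta}.$$

*Proof.* Write $I_t=[l,r]$. The part of $F$ on $I_t$ contributes nothing to $S(t)$, because $\int_l^r\ln\frac{r-y}{y-l}\,dy=0$. For $y\in(l,r)$, the expected contribution of the rest of $F$ to $H(y)$ is at least

$$\frac\theta2\left(\ln\frac{2-y}{r-y}+\ln\frac{y+1}{y-l}\right)\ge\theta\ln\frac1{\nu(t)}.$$

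Hence $\mathbb ES(t)\ge\theta\ln(1/\nu(t))$. It remains to show that $Z\le8/(1-\eta)$ for every $a$.

On the upper half-plane define

$$G(z)=\exp\left(\frac\eta2\int\frac{F(v)}{v-z}\,dv\right).$$

Since $|F|\le1$, the integral has imaginary part in $[-\pi,\pi]$. Therefore

$$\operatorname{Re}G\ge\cos(\eta\pi/2)|G|\ge(1-\eta)|G|.$$

For $h>0$ the function $G(z+ih)$ is bounded and analytic. Apply the Poisson formula to its real part at $z_0=1/2+i$, where the Poisson kernel is at least $4/(5\pi)$ on $[0,1]$. As $h\downarrow0$, $|G(y+ih)|\to e^{\eta H(y)}$ except at the jumps of $F$. Fatou's lemma gives

$$(1-\eta)\frac4{5\pi}\int_0^1e^{\eta H(y)}dy\le|G(z_0)|\le\exp\left(\frac12\int_{-3/2}^{3/2}\frac{|v|\,dv}{1+v^2}\right)=\frac{\sqrt{13}}2.$$

By Jensen's inequality on each $I_s$, we conclude that $Z\le\int_0^1e^{\eta H}\le8/(1-\eta)$. □

### A meta algorithm

For noiseless ground truth we run `Slice` with Algorithm 2. Every answer in this routine uses its own probe. Thus, for fixed grid points, the answer vectors of different workers are independent. A *committee* answers by majority, and may consist of one worker.

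---

**Algorithm 2** (`Crowd_Search`)

**Parameters:** $M=B^g$, step size $\eta$, a bound $L\ge1$, disjoint committees, and a further reserved committee. Put $\delta=1/(300g)$.

Estimate $\sigma=f^*(u_M)$ with the reserved committee, and multiply all later answers by the estimate. Start with the window $\{1,\dots,M\}$ and repeat $g$ times:

1. Split the window into $B$ equal consecutive blocks, each represented by its last grid point. Let $\nu$ be uniform on the blocks.
2. For each ordinary committee in turn, collect its answers at all $B$ representatives and apply `Hilbert_Update`.
3. List the blocks with $\nu(s)\ge e^{-L/\delta}$. Run binary search on this list with the reserved committee, and take the resulting block as the new window. If the list is empty, take any block.

**Output:** the estimated $\sigma$ and the remaining grid index.

---

**Lemma 3.** *Let the ground truth be noiseless and the slice regular. Let the reserved committee have $\lceil C\theta^{-2}\ln(2gL)\rceil$ workers, all with $\theta_j\ge\theta$. Suppose that each round, when run with the correct $\sigma$ and window, has $\mathbb E\ln(1/\nu(s^*))\le L$ after step 2, where $s^*$ is the correct block. Then `Crowd_Search` finds the location of $w^*$ with probability at least $0.99$.*

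Take $B=\lceil(C/\epsilon)^{1/g}\rceil$. Under the hypothesis of Lemma 3, Lemma 1 shows that the meta algorithm attains $\epsilon$. It uses $O(dgN\epsilon^{-1/g})$ labels.

## Crowd size for noiseless ground truth

**Goal:** We determine the smallest error that a given crowd can support, however many labels it provides. The governing quantity is

$$Q:=\prod_{j=1}^N(1-\theta_j)=\prod_{j=1}^N2(1-p_j).$$

### A hard crowd

In our construction worker $j$ knows each digit of the boundary position with probability $\theta_j$. Of each remaining digit she knows only a one-bit hash. This suffices for accuracy exactly $p_j$ at every point, yet each digit is unknown to the whole crowd with probability $Q$.

**Theorem 1.** *For every $d\ge2$, all $p_1,\dots,p_N\in(1/2,1)$, and every learner with any budget, there is a noiseless Gaussian instance on which*

$$\mathcal E(\hat f)\ge2^{-25N/Q}$$

*with probability at least $0.9$.*

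*Proof.* Write $(x_1,x_2)=\sigma R(\cos\pi u,\sin\pi u)$, where $\sigma\in\{\pm1\}$, $R>0$ and $u\in[0,1)$. Then $u$ is uniform. For $t\in[0,1)$, the function $f_t(x)=\sigma\operatorname{sgn}(u-t)$ agrees almost everywhere with a homogeneous linear classifier. Two such functions $f_t,f_{t'}$ disagree with probability $|t-t'|$.

Let $b=2^{N+5}$ and $K=\lceil3/Q\rceil$. Draw $t=\sum_{k\le K}t_kb^{-k}$ with independent uniform base-$b$ digits. Let $u^{(k)}$ denote the $k$th digit of $u$.

*The workers.* Independently of $t$ and of each other, draw for every worker $j$:

- a set $U_j\subseteq\{1,\dots,K\}$ containing each level independently with probability $\theta_j$;
- uniformly random functions $h_{jk}:\{0,\dots,b-1\}\to\{\pm1\}$ for $k\le K$;
- a sign $\zeta_j$ with mean $\theta_j$.

Given $u$, let $\ell$ be the first level in $U_j$ with $u^{(\ell)}\ne t_\ell$, and put $s=\operatorname{sgn}(u^{(\ell)}-t_\ell)$. If there is no such level, put $\ell=K+1$ and $s=\zeta_j$. Worker $j$ answers $\sigma A_j(u)$, where

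$$A_j(u)=s\prod_{k<\ell}h_{jk}(u^{(k)})\,h_{jk}(t_k).$$

Equivalently, $\xi_j(x)=A_j(u)\operatorname{sgn}(u-t)$. On the null set $x_1=x_2=0$ put $\xi_j=\theta_j$.

To check (2), fix $t$ and $u$. If their first $K$ digits agree, then $u\ge t$ and $\xi_j=\zeta_j$. Otherwise let $k$ be the first level at which they differ. If $k\in U_j$, then $\ell=k$ and the answer is correct. If $k\notin U_j$, then $\ell>k$, and the product contains $h_{jk}(u^{(k)})h_{jk}(t_k)$. This is a uniform sign independent of all other factors. In both cases $\mathbb E\xi_j(x)=\theta_j$.

*What the learner can know.* Reveal all $U_j$, $\zeta_j$, $h_{jk}$ and $h_{jk}(t_k)$, together with $t_k$ for $k\in\bigcup_jU_j$. This determines every possible answer. Some level lies outside $\bigcup_jU_j$, except with probability $(1-Q)^K\le e^{-3}$.

Let $k$ be the first such level. Given the revealed information, $t_k$ is uniform on the set $V$ of digits with the same $N$ hash values as $t_k$. The size of $V$ is distributed as $1+\mathrm{Bin}(b-1,2^{-N})$, so $\mathbb E[1/|V|]\le2^N/b=1/32$. No rule can therefore identify $t$ with probability above $e^{-3}+1/32<0.1$.

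A classifier with error below $b^{-K}/2$ identifies $t$. Finally, $b^{-K}/2\ge2^{-25N/Q}$, and averaging over $t$ gives the required instance. □

### Worker complexity results

**Theorem 2.** *Fix $\theta_0\in(0,1/2]$ and an integer $g\ge1$. Let the ground truth be noiseless, let all $\theta_j\in[\theta_0,1-\theta_0]$, and let $N\ge N_0(\theta_0,g)$. For every $\epsilon\in(0,1/2)$ with*

$$\epsilon\ge\exp\left(-\frac1{NQ}\right),$$

*the meta algorithm attains $\epsilon$ with $O(dgN\epsilon^{-1/g})$ labels. It needs $\theta_0$ but not the individual accuracies.*

*Proof.* Take $\eta=1-1/N$ and $L=C_1\ln N$, with $C_1=C_1(\theta_0)$ large. Reserve the $n$ workers required by Lemma 3, so that $n=O_{\theta_0,g}(\ln\ln N)$. Every other worker forms her own committee.

We have $1-\eta\theta_j\le(1-\theta_j)(1+\frac1{\theta_0N})$. For large $N$, the product over unreserved workers therefore satisfies

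$$\Pi:=\prod_j(1-\eta\theta_j)\le e^{1/\theta_0}\theta_0^{-n}Q\le NQ.$$

In a round run with the correct $\sigma$ and window, each worker's answers are independent of the weights she updates. Iterating Lemma 2 gives

$$\mathbb E\ln\frac1{\nu(s^*)}\le\Pi\ln B+\frac{\ln(8N)}{\eta\theta_0}.$$

The first term is $O(1)$, because $\ln B\le\ln(1/\epsilon)+C$ and $\Pi\le\min(1,NQ)$. The sum is thus at most $L$, and Lemmas 3 and 1 apply. □

Theorems 1 and 2 prove (1). For a fixed common advantage $\theta$ they also give an abrupt transition in terms of the budget. Fix $d$ and $\gamma>0$, and let $N_T=\ln\ln T/\ln\frac1{1-\theta}$. With at most $(1-\gamma)N_T$ workers the minimax error is $T^{-o(1)}$. With at least $(1+\gamma)N_T$ workers it is eventually at most $T^{-k}$ for every fixed integer $k$. For the latter claim, use $\lceil(1+\gamma)N_T\rceil$ of the workers and take $g=2k$.

We next allow the advantage to be arbitrarily small.

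**Theorem 3.** *Let the ground truth be noiseless, $\mathcal P_X$ Gaussian, $\theta_j=\theta\le1/2$ for all $j$, and $\epsilon\le e^{-e}$. The least number of workers with which $\epsilon$ can be attained is*

$$\Theta\left(\frac1{\theta^2}+\frac{\ln\ln(1/\epsilon)}\theta\right).$$

*The constants are absolute, and the upper bound holds for every isotropic log-concave marginal.*

*Proof. Lower bound.* Let each $\xi_j$ be a constant random sign, and let $w^*=\pm e_1$. The learner must distinguish $N$ independent signs of mean $\theta$ from $N$ of mean $-\theta$. Their total variation distance is at most $\sqrt{1-(1-\theta^2)^N}\le\theta\sqrt N$. Hence $\theta\sqrt N\ge0.8$. Theorem 1 now gives

$$\ln\ln(1/\epsilon)\le\ln(25N)+2\theta N\le C\sqrt N+2\theta N\le C'\theta N.$$

*Upper bound.* Take $g=1$ and $\eta=1/2$, so the additive term in Lemma 2 is below $3$. First use $\lceil2\theta^{-1}\ln\ln B\rceil$ single workers. The expected log-loss is then at most $1+6/\theta\le7/\theta$.

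We continue with growing committees. The mean of the majority of $2k+1$ independent signs of mean $v$ has derivative

$$(2k+1)\binom{2k}k4^{-k}(1-v^2)^k$$

with respect to $v$. This is at least $c\sqrt{2k}$ when $0\le v\le\theta$ and $2k\le\theta^{-2}$, for an absolute $c\le1$. For $1\le i\le I=\lfloor\log_2(1/\theta)\rfloor$, a committee of $4^i+1$ workers therefore has advantage at least $\gamma_i:=c2^i\theta$. Put $\gamma_0=c\theta$.

At stage $i$, use $\lceil6/\gamma_i\rceil$ new committees of this size. If the expected log-loss starts at most $7/\gamma_{i-1}=14/\gamma_i$, Lemma 2 shows that it ends at most

$$14e^{-3}/\gamma_i+6/\gamma_i\le7/\gamma_i.$$

These stages use $O(\sum_{i\le I}2^i/\theta)=O(\theta^{-2})$ workers. They finish with expected log-loss at most $L=14/c$, so Lemma 3 needs only $O(\theta^{-2})$ more. □

Access to individual answers is essential for this bound.

**Proposition 1.** *In the setting of Theorem 3, suppose that $N$ is odd and that the learner sees only the majority vote of the $N$ workers on each requested point. Attaining $\epsilon$ then requires $N=\Omega(\theta^{-2}\ln\ln(1/\epsilon))$.*

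## Crowd size under Tsybakov noise

**Goal:** We find how many workers are needed to retain the exponent $1/(2\alpha)$. Theorem 1 already applies under TNC, but a second obstruction requires a much larger crowd.

### A hard instance

TNC bounds $|m|$ only from below. The noisy region near the boundary may therefore contain small noiseless pockets that dominate the excess error. Once the budget is too small to resolve the noisy region, the learner must rely on the answers in these pockets. A worker whose mistake persists throughout a pocket gives only one bit about it.

**Theorem 4.** *Let $d\ge3$, $p_1,\dots,p_N\in(1/2,1)$ and $T\ge T_0(\alpha,\mu)$. For every learner with budget $T$ there is a Gaussian instance satisfying TNC on which, with probability at least $0.9$,*

$$\mathcal E(\hat f)\ge c(\alpha,\mu)\,T^{-\frac{1-\alpha}{2\alpha}}\prod_{j=1}^N(1-p_j)^3.$$

*Proof.* Put $\lambda=T^{-1/2}$ and define $r$ by $2\mu(2r)^\beta=\lambda$. For large $T$ we have $r\le1$. Let $n=\lceil300\prod_j(1-p_j)^{-1}\rceil$, and let $v_1,\dots,v_n$ be equally spaced unit vectors in $\mathbb R^2$. Define

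$$f_i(x)=\operatorname{sgn}\big(x_3+r\,v_i\cdot(x_1,x_2)\big).$$

Any two of the normal vectors are at angle at most $2r$. Let $D$ be the set on which the $f_i$ do not all agree. Define the disjoint pockets

$$\Gamma_i=\{x:f_i(x)=1\text{ and }f_l(x)=-1\text{ for all }l\ne i\},$$

and put $D_0=D\setminus\bigcup_i\Gamma_i$.

By symmetry the pockets have a common mass $\kappa$. Suppose that $y=(x_1,x_2)$ has norm in $[1,2]$ and lies within angle $\pi/(2n)$ of $v_i$. This event has probability at least $c/n$, and on it

$$v_i\cdot y-\max_{l\ne i}v_l\cdot y\ge\cos\frac\pi{2n}-\cos\frac{3\pi}{2n}\ge\frac4{n^2}.$$

Then $x\in\Gamma_i$ for all $x_3$ in a subinterval of $[-2,2]$ of length $4r/n^2$. Hence $\kappa\ge cr/n^3$.

In instance $i$, put $m=\lambda f_i$ on $D_0$ and $m=f_i$ elsewhere. Every point of $D$ is within angle $2r$ of the boundary of $f_i$, so TNC holds. The workers have the same laws in all instances. On $\Gamma_l$ we set $\xi_j=\sigma_{jl}$, where the $\sigma_{jl}$ are independent signs with mean $\theta_j$. Outside the pockets we set $\xi_j=\theta_j$.

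Reveal to the learner the table of all workers' answers on all pockets. Reveal also the true label of each requested point outside the pockets. With this information it can simulate every answer. Let $P_i$ be the law of the resulting experiment in instance $i$.

Let $P_0$ be a reference law under which the table entries are independent with mean $-\theta_j$ in row $j$, and labels on $D_0$ are uniform. Outside $D$, labels take the common value of the $f_i$. Passing from $P_0$ to $P_i$ changes only column $i$ of the table and the labels on $D_0$.

Each of the at most $T$ requested labels on $D_0$ multiplies the likelihood ratio by $1+\lambda f_i(x)Y$. Under $P_0$ this factor has conditional second moment $1+\lambda^2$. Thus

$$\mathbb E_0\left(\frac{dP_i}{dP_0}\right)^2\le(1+\lambda^2)^T\prod_j\left(\frac{p_j^2}{1-p_j}+\frac{(1-p_j)^2}{p_j}\right)\le\frac e{\prod_j(1-p_j)}\le\frac n{100}.$$

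Let $E_i$ be the event that $\hat f$ differs from $f_i$ on a subset of the pockets of mass less than $\kappa$. These events are disjoint, since $f_i$ and $f_l$ differ on $\Gamma_i\cup\Gamma_l$. By Cauchy–Schwarz,

$$\frac1n\sum_iP_i(E_i)\le\sqrt{\frac n{100}}\cdot\frac1n\sum_i\sqrt{P_0(E_i)}\le0.1.$$

In some instance the excess error is therefore at least $\kappa$ with probability at least $0.9$. Substituting the values of $r$ and $n$ finishes the proof. □

### Sample complexity results

Majority voting gives the matching exponents. Part (b) below is the standard reduction to true labels.

**Theorem 5.** *Assume TNC, $\theta_j\ge\theta$ for all $j$, and $T$ large. The parameters $d,\alpha,\mu,\theta$ are known, and constants may depend on them. Put $\Lambda=\frac12\ln\frac1{1-\theta^2}$.*

*(a) If $N\ge(\ln\ln T+C)/\Lambda$, a learner with budget $T$ attains $\tilde O(T^{-(1-\alpha)/(2\alpha)})$.*

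*(b) If $N\ge\ln(20T)/\Lambda$, a learner with budget $T$ attains $\tilde O(T^{-1/(2\alpha)})$.*

*Proof.* In each part use only the smallest permitted number $n$ of workers, and put $q=e^{-\Lambda n}$.

(a) Run `Slice` with $M=2^K$, where $K\le(\log_2T)/(2\beta)$. For a suitable $C$ we have $q\le1/(800(K+1))$. On each slice, find $\sigma$ and then $t$ by binary search, which takes $K+1$ tests. To test $f^*(u_s)$, take $k$ probes of $s$, label each by the majority of the $n$ workers, and return the sign of the sum. Ties are broken at random.

Fix a regular slice and a grid point $s$, and let $\mathbb E_s$ average over a probe of $s$. Put $\bar m=\mathbb E_s|m|\ge2\mu\rho^\beta$. Let $z(x)$ be the conditional mean of the majority label times $Y$, given $x$ and all $\xi_j$. By (3), $\mathbb E[1-z(x)]\le2q$ for every $x$. Markov's inequality applied to $\mathbb E_s[|m|(1-z)]$ shows that

$$\mathbb E_s[|m|z]\ge\bar m/2$$

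except with probability $4q$.

Given the $\xi_j$, the $k$ majority labels are i.i.d. with mean $f^*(u_s)\mathbb E_s[|m|z]$. Choose $k=\lceil2\mu^{-2}\rho^{-2\beta}\ln(200(K+1))\rceil$. By Hoeffding's inequality, the test fails with probability at most

$$4q+e^{-k\bar m^2/8}\le\frac1{100(K+1)}.$$

The error-free search visits $K+1$ points determined by the slice, so a union bound verifies the hypothesis of Lemma 1. The total cost is $J(K+1)nk=\tilde O(M^{2\beta})$. The largest $K$ permitted by the budget gives error $C/M=\tilde O(T^{-1/(2\beta)})$.

(b) We use the following result of Hanneke (2011) on the $A^2$ algorithm of Balcan *et al.* (2006). Suppose a class has VC dimension $v$ and disagreement coefficient $\vartheta$, and its members of excess error at most $s$ have $\mathcal P_X$-diameter $O(s^{1-\alpha})$. Then $T'$ true labels give excess error $\tilde O((v\vartheta^2/T')^{1/(2\alpha)})$ with probability at least $0.95$.

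Here the density bound gives $\Pr[|\phi(X,w^*)|\le a]=O_d(a)$, and hence $\vartheta=O_d(1)$. TNC gives, for every $a>0$,

$$\Pr[f\ne f^*]\le O_d(a)+\mathcal E(f)/(2\mu a^\beta).$$

Taking $a=\mathcal E(f)^{1-\alpha}$ verifies the diameter condition.

Run $A^2$ with $T'=\lfloor T/n\rfloor$ majority labels, and compare it with the run on true labels from the same stream. The points requested in the latter run are independent of the workers. The runs therefore coincide except with probability $T'q\le0.05$. □

**Corollary 1.** *Fix a Gaussian marginal in dimension $d\ge3$, the parameters $\alpha,\mu$, a common accuracy $p=(1+\theta)/2\in(1/2,1)$, and $\gamma>0$. Let $R(T,N)$ be the infimum of the errors attainable under TNC. As $T\to\infty$,*

$$R(T,N)=\begin{cases}T^{-o(1)},&N\le(1-\gamma)\ln\ln T/\ln\frac1{1-\theta},\\[2pt] T^{-\frac{1-\alpha}{2\alpha}+o(1)},&(1+\gamma)\ln\ln T/\Lambda\le N=o(\ln T),\\[2pt] T^{-\frac1{2\alpha}+o(1)},&N\ge(1+\gamma)\ln T/\Lambda.\end{cases}$$

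*The last rate requires $N\ge(\frac16-o(1))\ln T/\ln\frac1{1-p}$.*

*Proof.* Theorems 1, 4 and 5 give everything except the lower bound in the last line, which is the usual two-point bound. Take $\lambda=1/(2\sqrt T)$ and two classifiers $f_1,f_2$ at angle $r$, where $2\mu r^\beta=\lambda$. In instance $i$ put $m=\lambda f_i$ where they disagree and $m=f_i$ elsewhere, and let $\xi_j\equiv\theta$. Even with true labels, the two experiments are at total variation distance at most $\lambda\sqrt T=1/2$. Any classifier has excess error at least $\lambda r/(2\pi)=\Omega(T^{-1/(2\alpha)})$ in one of the two instances. □

## Conclusion

When a worker's mistakes may be dependent, the size of the crowd limits the learning rate. For Gaussian data in fixed dimension $d\ge3$ and fixed accuracy, order $\ln\ln T$ workers are necessary and sufficient for a polynomial rate, and order $\ln T$ for the optimal exponent. We found the exact constant of the first threshold only for noiseless ground truth. Under general TNC it lies between $1/\ln\frac1{1-\theta}$ and $2/\ln\frac1{1-\theta^2}$. Other open questions are the exponent when $N$ is a small multiple of $\ln T$, and whether the same crowd sizes suffice with polynomially many unlabeled points.

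## Supplementary material

### Proof for Lemma 1

*Proof.* We first bound the probability of an irregular slice. We can write $w^*\cdot u_s=R\sin(\pi s/M-\psi)$, where $R$ is the norm of a standard planar Gaussian and $\psi$ is uniform. For $\tau\in(0,1)$, each of the following fails with probability at most $\tau$:

$$\min_s|\sin(\pi s/M-\psi)|\ge\tau/M,\qquad R\ge\tau,\qquad\|e\|^2+\|e'\|^2\le2d/\tau.$$

Together they give $|\phi(u_s,w^*)|\ge|w^*\cdot u_s|/\|u_s\|\ge\tau^{5/2}/(M\sqrt{2d})$ for all $s$. With $\tau=1/3000$ and $c_0$ small, a slice is irregular with probability at most $0.001$.

The expected fraction of wrong results is thus at most $0.011$. By Markov's inequality it exceeds $1/4$ with probability at most $0.044$. This step needs no independence between results. Outside this event, both $w^*$ and $\hat w$ agree with at least $3J/4$ results, so they share their location on at least $J/2$ slices.

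Now fix a unit vector $w$ at angle $a$ from $w^*$. Put $z=(w^*\cdot e,w^*\cdot e')$. Then

$$(w\cdot e,w\cdot e')=z\cos a+z'\sin a,$$

where $z'$ is an independent standard planar Gaussian. If $w$ and $w^*$ share their location, these two planar vectors are at angle at most $\pi/M$. This is impossible when $a=\pi$. For $0<a<\pi$, split $z'$ into components parallel and perpendicular to $z$. A shared location requires

$$|z'_\perp|\le\tan(\pi/M)\left(\frac{\|z\|}{\sin\min(a,\pi/2)}+|z'_\parallel|\right).$$

The variable $z'_\perp$ is standard normal and independent of the right side. The probability is therefore at most $C/(Ma)$, which is at most $1/4$ when $a\ge4C/M$.

Finally we make this bound uniform in $w$. On each slice, sharing the location of $w^*$ is a conjunction of two linear inequalities in $w$. Any $k\ge d$ slices therefore give at most $(Ck/d)^d$ patterns as $w$ varies. By the Vapnik–Chervonenkis inequality, for large $C_0$ all empirical frequencies over the $J$ slices are within $1/8$ of their probabilities, except with probability $0.05$.

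No $w$ at angle at least $4C/M$ then shares the location of $w^*$ on $J/2$ slices. The total failure probability is below $0.1$. □

### Proof for Lemma 3

*Proof.* By (3) and the choice of its size, the reserved committee errs at any fixed grid point with probability at most $q\le\delta^2/(2L)$.

Consider the ideal execution in which every round is given the correct $\sigma$ and window. In each round, Markov's inequality shows that $s^*$ is listed except with probability $\delta$. The list has at most $e^{L/\delta}$ entries, so binary search uses at most $\lceil L/(\delta\ln2)\rceil\le2L/\delta$ tests.

The tests on the error-free search path are determined by $\nu$ and $s^*$, which are independent of the reserved workers. Each round therefore fails with probability at most $\delta+2Lq/\delta\le2\delta$.

The actual execution agrees with the ideal one until the first failure. Including the estimate of $\sigma$, its failure probability is at most $q+2g\delta\le0.01$. □

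### Proof for Proposition 1

*Proof.* Let $q$ be the exact probability that the majority errs on one question. The instances with constant signs $\xi_j$ and $w^*=\pm e_1$ show that $q\le0.1$ is necessary. Put $K=\lceil1/q\rceil$, and use the coordinate $u\in[0,1)$ from Theorem 1.

Draw $t$ uniformly among the midpoints of the $2^K$ dyadic intervals of length $2^{-K}$. For each $k\le K$, consider the dyadic interval of length $2^{-k}$ containing $t$, and its sibling. Let $z_k$ be their common endpoint. Draw a decoy $s_k$ uniformly among the midpoints lying in the sibling, and let $R_k$ be the interval between $z_k$ and $s_k$. The intervals $R_k$ are disjoint. Let $R_0$ be the complement of their union.

Let each $\xi_j$ be an independent sign of mean $\theta$ on each of $R_0,\dots,R_K$. The majority is then wrong on each region independently with probability $q$. The event that it is wrong on exactly one region, and that this region is not $R_0$, has probability

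$$Kq(1-q)^K\ge(1-q)^{1/q+1}\ge0.9^{11}>0.3.$$

Condition on this event and on the wrong region $R_k$. The majority's answer, as a function of $u$, has signs $-,+,-,+$, with changes at $\min(t,s_k)$, $z_k$ and $\max(t,s_k)$. It depends only on the unordered pair $\{t,s_k\}$, and the pair $(t,s_k)$ is exchangeable. The learner therefore fails to identify $t$ with overall probability above $0.15$.

Error below $2^{-K-1}$ would identify $t$, so attaining $\epsilon$ requires $\log_2(1/\epsilon)\le1/q+2$. The Bretagnolle–Huber inequality, applied to the majority as a test between means $\theta$ and $-\theta$, gives

$$q\ge\tfrac14\exp\left(-N\theta\ln\tfrac{1+\theta}{1-\theta}\right)\ge\tfrac14e^{-3\theta^2N}.$$

Thus $\ln\ln(1/\epsilon)\le3\theta^2N+C$. The same inequality with $q\le0.1$ gives $\theta^2N\ge c$, and the claim follows. □
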